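# Lower bounds on recomputation in norm-predicting conjugate gradient variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predict-and-recompute variants of the conjugate gradient method save a global reduction by predicting the next residual norm, which they later compute again. We ask how much of this recomputation can be removed. Our lower bounds hold in the standard worst-case error model for deterministic norm-predicting variants, whatever their recurrences, shifts and storage. A variant with a bounded number of inner products per iteration can satisfy the local error bound of Chen and Carson only if, in the worst case, it uses three in every iteration. Three are enough. With two, there is a steadily converging system of condition number below 4 on which the variant predicts a zero residual when only about half of the digits are correct. For variants that keep the standard vectors and use two inner products, we bound the attainable accuracy from below on every system by a closed formula. We also show that a local bound with an inexact preconditioner requires more than one preconditioner application per iteration, for variants that do not apply it ahead of the current step. On our hard problems, the exponential rates at which skipped recomputations amplify errors are optimal to first order.

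**Key words.** conjugate gradient, communication hiding, rounding errors, lower bounds

**AMS subject classifications.** 65F10, 65G50, 65Y05

## 1. Introduction and background

The conjugate gradient method (CG) of Hestenes and Stiefel [8] solves $Ax=b$ for a symmetric positive definite $A\in\mathbb R^{n\times n}$. Starting from $x_0=0$ and $p_0=r_0=b$, it computes

$$
s_k=Ap_k,\quad x_{k+1}=x_k+\alpha_kp_k,\quad r_{k+1}=r_k-\alpha_ks_k,\quad p_{k+1}=r_{k+1}+\beta_{k+1}p_k, \tag{1.1}
$$

where $\nu_k=\langle r_k,r_k\rangle$, $\alpha_k=\nu_k/\langle p_k,s_k\rangle$ and $\beta_{k+1}=\nu_{k+1}/\nu_k$. The inner product $\nu_{k+1}$ must wait for $\alpha_k$, so a parallel implementation needs two global reductions per iteration.

One of them can be removed by predicting $\nu_{k+1}$ as

$$
\nu'_{k+1}=\nu_k-2\alpha_k\sigma_k+\alpha_k^2\gamma_k,\qquad \sigma_k=\langle r_k,s_k\rangle,\quad \gamma_k=\langle s_k,s_k\rangle. \tag{1.2}
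$$

Early methods of this kind [11, 16] fed each prediction into the next and were found to be unstable. Meurant [9] recomputed $\nu_k$ in each reduction, for a total of three inner products (M-CG). Chen and Carson [3] introduced a version with four (PR-CG), along with pipelined forms of both. For the unpreconditioned predictor (1.2) with recomputation, they proved that the gap $\Delta_k=\|r_k\|^2-\nu_k'$ satisfies

$$
|\Delta_{k+1}|\le C(n)\,\epsilon\,(\|r_k\|^2+\|r_{k+1}\|^2)+O(\epsilon^2),\qquad C(n)=30+7n, \tag{1.3}
$$

where $\epsilon$ is the unit roundoff. We call such a bound *local*. Without recomputation, their upper bound involves all earlier residuals and suggests failure near a relative residual of $\sqrt\epsilon$.

However, an upper bound for one formula does not rule out a better formula, and [3] proposes an automated search for new variants. The existing analyses [2, 7] and exact rounding examples [13] also concern particular algorithms. There is some reason to hope for a cheaper cure, since shifts can damp the errors in recursively updated vectors without recomputing them [5, 12].

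In this paper we prove lower bounds that apply to all norm-predicting variants at once. We know of no earlier bounds of this kind. Our contributions are the following.

- We find the optimal rate at which skipped recomputations amplify the gap on a family of hard problems (Theorem 1). It follows that the four inner products of PR-CG can be reduced to three, and no further, while keeping (1.3).
- We show that every norm-predicting variant with two inner products can report convergence at a relative residual near $\sqrt\epsilon$, even when CG converges steadily (Theorem 2).
- For variants that also keep the vectors (1.1), we give a lower bound on every system (Theorem 3). The underlying formula shows that the loss of accuracy does not require $\nu_k'$ to become negative.
- We show that the preconditioned forms of PR-CG and M-CG satisfy no local bound, and that no rearrangement in their class does so with one preconditioner application per iteration (Theorem 4).

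| Operation | Per iteration, for a local bound | Without recomputation | Optimal growth per skipped recomputation |
|---|---|---|---|
| Inner products | 3 | 2 | $\theta_2/\rho^2$ |
| Preconditioner applications | 2 | 1 | $\theta_1/\rho$ |

*Table 1. Costs of norm prediction. Growth is that of the relative gap, to first order, on problems with $\alpha_k\in[1,K]$ and $\|r_{k+1}\|=\rho\|r_k\|$, when the listed factor exceeds one. The constants $\theta_j$ are defined in (2.3) and tend to 1 as $K\to\infty$.*

Our tools are classical. Building a problem in response to an algorithm's requests is the method of Nemirovsky and Yudin [10], and the correspondence between CG and orthogonal polynomials goes back to [8]. Theorem 3 adds a point mass to a measure, as Uvarov does [15]. A related $\sqrt\epsilon$ limit for error estimates formed by subtraction is discussed in [14].

All systems below are symmetric positive definite, and $\|\cdot\|$ is the Euclidean norm. Coordinate vectors are $e_0,e_1,\dots$, and $\Pi_j$ denotes the real polynomials in $\lambda$ of degree at most $j$.

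## 2. Derivation of hard problems

In this section we define the class of variants and construct systems whose next step length a variant cannot foresee.

### 2.1. Norm-predicting variants

A *variant* is a deterministic procedure that starts from $b$ and forms vectors by linear combinations and products with $A$. It learns about the system, including its dimension, only through inner products of these vectors. Storage, vector updates and scalar work are unlimited, and the formulas may branch or change between iterations.

In exact arithmetic each vector is $u(A)b$ for a polynomial $u$ determined by the operations performed. We call $\deg u$ the degree of the vector, and $uv$ the polynomial of the inner product $\langle u(A)b,v(A)b\rangle$.

Iteration $k=0,1,\dots$ ends with one reduction, which returns all inner products requested in that iteration. Iteration 0 is the initialization. The variant is *norm-predicting* if both of the following hold.

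1. The arguments of the inner products in iteration $k$ have degree at most $k+1$.
2. After that reduction, scalar operations and linear combinations produce numbers $\alpha_k,\nu'_{k+1}$ and vectors $x_{k+1},r_{k+1}$ of degrees at most $k$ and $k+1$. In exact arithmetic, these equal the CG quantities $\alpha_k,\nu_{k+1},x_{k+1},r_{k+1}$ on every system with $r_k\ne0$.

PR-CG, M-CG and their pipelined forms belong to this class. The methods of Chronopoulos and Gear [4] and of Ghysels and Vanroose [6] do not, since they obtain $\nu_{k+1}$ one reduction later and pay with additional vector recurrences.

### 2.2. A simple family of systems

Given $\alpha_0,\dots,\alpha_{n-1}>0$ and $\beta_1,\dots,\beta_{n-1}\ge0$, let $B$ be unit lower bidiagonal with $B_{j,j-1}=-\sqrt{\beta_j}$, and put

$$
J=B\,\operatorname{diag}(1/\alpha_j)\,B^{\mathsf T}.
$$

Until it terminates, CG on $(J,e_0)$ has these coefficients, and $r_k=\sqrt{\beta_1\cdots\beta_k}\,e_k$. Indeed, for these $r_k$, induction gives $B^{\mathsf T}p_k=r_k$. Hence $Jp_k=(r_k-r_{k+1})/\alpha_k$ and $\langle p_k,Jp_k\rangle=\nu_k/\alpha_k$.

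Let $R_k$ and $S_k$ be the polynomials of $r_k$ and $s_k$, so that

$$
R_{k+1}=R_k-\alpha_kS_k. \tag{2.1}
$$

Neither $R_k$ nor $S_k$ depends on $\alpha_k$. The products $R_iR_j$ with $i,j\le k$ span $\Pi_{2k}$, and the residuals are orthogonal. On any system, inner products with polynomials in $\Pi_{2k}$ are therefore determined by $\nu_0,\alpha_0,\dots,\alpha_{k-1},\beta_1,\dots,\beta_k$. Thus *the requests of iteration $k$ are fixed before $\alpha_k$ has to be chosen*.

Call an iteration $k\ge1$ *lean* if it requests at most two inner products. Suppose that their polynomials span a space of dimension at most one modulo $\Pi_{2k}$. Consider the systems $(J,\sqrt{\nu_0}e_0)$ of order $k+2$ with the given earlier coefficients, $\alpha_{k+1}=1$, and arbitrary $(\alpha_k,\beta_{k+1})\in(0,\infty)^2$. The new results are determined by a single continuous real function of this pair. Such a function is not injective, so the variant cannot always produce both $\alpha_k$ and $\nu_{k+1}$. This proves the following.

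**Lemma 1.** *In an exact run of a norm-predicting variant with $r_k\neq0$, a lean iteration $k$ requests two inner products whose polynomials form a basis of $\Pi_{2k+2}/\Pi_{2k}$.*

For $K>1$ and $0<\rho<1$, let $\mathcal F_n(K,\rho)$ consist of the matrices $J$ of order $n$ with all $\alpha_j\in[1,K]$ and all $\beta_j=\rho^2$. Since $\|B-I\|\le\rho$, their spectra lie in $[(1-\rho)^2/K,(1+\rho)^2]$. We write

$$
\pi_j=R_j/\rho^j,\qquad \varphi(q)=e_0^{\mathsf T}q(J)e_0 .
$$

Then $\pi_j(J)e_0=e_j$ for $j<n$, and $\lambda\pi_j=\sum_iJ_{ij}\pi_i$ for $j\le n-2$.

We will also need systems with prescribed inner products. For a linear functional $\psi$ on $\Pi_{2n-1}$, set $G_{ij}=\psi(\pi_i\pi_j)$ and $H_{ij}=\psi(\lambda\pi_i\pi_j)$, where $0\le i,j<n$. If both matrices are positive definite, define

$$
A=G^{-1/2}HG^{-1/2},\qquad b=G^{1/2}e_0.
$$

For $j\le n-2$ we have $He_j=GJe_j$, and so $AG^{1/2}e_j=G^{1/2}Je_j$. By induction on the degree,

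$$
u(A)b=G^{1/2}u(J)e_0,\qquad \langle u(A)b,v(A)b\rangle=\psi(uv)\qquad(u,v\in\Pi_{n-1}). \tag{2.2}
$$

### 2.3. Choosing the step lengths

We use two rules. The first is Chebyshev's extremal property: for $q\in\Pi_j$ and $j=1,2$,

$$
\max_{\alpha\in[1,K]}|q(\alpha)|\ge\theta_j|q(0)|,\qquad \theta_1=\frac{K-1}{K+1},\quad \theta_2=\frac{\theta_1^2}{2-\theta_1^2}. \tag{2.3}
$$

The second rule keeps $\alpha_k$ away from the variant's guesses. Write $u\in\Pi_{k+1}$ as $\ell(u)S_k$ plus an element of $\Pi_k$. If $\ell(u)\ne0$, the $e_k$ coordinate of $u(J)e_0$ is $\ell(u)\rho^k(1/\alpha_k-z_u)$, for a number $z_u$ independent of $\alpha_k$.

Suppose that at most $2m$ polynomials are given, and set

$$
h=\frac{1-1/K}{4m}.
$$

The open intervals of radius $h$ about the points $z_u$ cannot cover $[1/K,1]$. We can therefore choose $\alpha_k\in[1,K]$ so that each given polynomial satisfies

$$
\|u(J)e_0\|\ge h\rho^k|\ell(u)|. \tag{2.4}
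$$

## 3. Rounding error analysis

We call errors *admissible* if each inner product $\langle y,z\rangle$ is returned with error at most $\epsilon\|y\|\|z\|$ and all other operations are exact. The model used in [3] permits these errors. Our bounds limit what can be guaranteed in that model, and do not assert that a particular machine commits the errors we construct.

### 3.1. Recomputing the norm

Fix a norm-predicting variant with at most $m$ inner products per iteration. For $k=0,\dots,n-2$, we read its requests and then choose $\alpha_k$ together with a linear functional $L_k$ on $\Pi_{2k+2}$. The functional describes a change of the system that the variant cannot detect.

*If iteration $k$ is not lean*, which includes $k=0$, choose $\alpha_k$ so that (2.4) holds for all arguments of its inner products. Define

$$
L_k=0\ \text{ on }\Pi_{2k+1},\qquad L_k(S_k^2)=h^2\rho^{2k}.
$$

Then $L_k$ vanishes on all earlier requests. On the present ones it equals $h^2\rho^{2k}\ell(u)\ell(v)$, so

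$$
|L_k(uv)|\le\|u(J)e_0\|\,\|v(J)e_0\|. \tag{3.1}
$$

By (2.1), $L_k(R_{k+1}^2)=\alpha_k^2h^2\rho^{2k}\ge h^2\rho^{2k}$.

*If iteration $k$ is lean*, Lemma 1 gives a unique extension $L_k$ of $L_{k-1}$ that vanishes on the two new requests. The quadratic

$$
q_k(\alpha)=L_k\big((R_k-\alpha S_k)^2\big)
$$

is fixed before $\alpha_k$ is chosen, and $q_k(0)=L_{k-1}(R_k^2)$. Choose $\alpha_k$ to maximize $|q_k|$ on $[1,K]$. By (2.3),

$$
|L_k(R_{k+1}^2)|\ge\theta_2\,|L_{k-1}(R_k^2)|. \tag{3.2}
$$

Finally set $\alpha_{n-1}=1$, which completes the definition of $J$.

Now fix $k$, and let $k-T$ be the last iteration up to $k$ that is not lean. Then $L_k$ vanishes on every request through iteration $k$ except those of iteration $k-T$, where it satisfies (3.1). Moreover,

$$
|L_k(R_{k+1}^2)|\ge h^2(\theta_2/\rho^2)^T\rho^{2k}.
$$

Extend $L_k$ to $\Pi_{2n-1}$ in any way, and apply (2.2) to $\psi=\varphi+\frac\epsilon2L_k$. Here $G=I+O(\epsilon)$ and $H=J+O(\epsilon)$. For small $\epsilon$ we obtain a system $(A,b)$ with $\frac12I\preceq G\preceq2I$.

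Run the variant on $(A,b)$, and answer each request $uv$ with $\varphi(uv)$. The errors are admissible by (2.2) and (3.1). The variant receives the same numbers as in its exact run on $(J,e_0)$, so it performs the same operations. Since $u\mapsto u(J)e_0$ is injective on $\Pi_{n-1}$, it outputs $r_{k+1}=R_{k+1}(A)b$ and $\nu'_{k+1}=\varphi(R_{k+1}^2)$. Hence $\Delta_{k+1}=\frac\epsilon2L_k(R_{k+1}^2)$, while $\|r_k\|^2\le2\rho^{2k}$. We have proved our first bound.

**Theorem 1.** *Fix a norm-predicting variant with at most $m$ inner products per iteration, and let $K>1$, $0<\rho<1$ and $n\ge2$. There is a $J\in\mathcal F_n(K,\rho)$ with the following property. For $k\le n-2$, let $T\ge0$ be the number of consecutive lean iterations ending at $k$ in the exact run on $(J,e_0)$. For all sufficiently small $\epsilon$, there are a system within $O(\epsilon)$ of $(J,e_0)$ and admissible errors, all in iteration $k-T$, such that*

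$$
|\Delta_{k+1}|\ge\frac{h^2}{4}\,\epsilon\left(\frac{\theta_2}{\rho^2}\right)^{T}\|r_k\|^2 .
$$

The case $T=0$ shows that the term $\|r_k\|^2$ in (1.3) cannot be dropped. The case $T\ge1$ shows that even one lean iteration violates (1.3). To see this, take $K=3$, so that $\theta_2=1/7$, and choose $\rho$ so small that $\kappa(J)<4$ and $h^2/(28\rho^2)>2C(n)+1$.

**Corollary.** *Suppose that a variant as in Theorem 1 satisfies (1.3) on all systems with condition number below 4, for some function $C(n)$ and with a locally uniform remainder. Then for every $n\ge3$ there is such a system of order $n$ on which it requests at least three inner products in each of the iterations $1,\dots,n-2$.*

#### 3.1.1. A matching variant

We next show that the rate in Theorem 1 is attained. The construction carries the shifts of [5, 12] over to the scalar recurrence.

Use (1.1) and (1.2), with $\alpha_k=\nu_k/\sigma_k$ and $\beta_{k+1}=\nu'_{k+1}/\nu_k$, but compute

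$$
\sigma_k=\langle r_k,s_k-ar_k\rangle+a\nu_k,\qquad
\gamma_k=\langle s_k-cr_k,s_k+cr_k\rangle+c^2\nu_k .
$$

In a lean iteration set $\nu_k=\nu_k'$, and otherwise recompute $\nu_k$. Since $\langle r_k,s_k\rangle=\langle p_k,s_k\rangle$ in exact CG, this is a norm-predicting variant for any $a$ and $c$.

With $a=c=0$ and recomputation in every iteration, it uses three inner products. It satisfies (1.3), because the derivation in [3] does not depend on how $\alpha_k$ is obtained.

In a lean iteration, the gap $\Delta_k$ causes errors $a\Delta_k$ and $c^2\Delta_k$ in $\sigma_k$ and $\gamma_k$. Apart from new rounding errors,

$$
\Delta_{k+1}=(1-2a\alpha_k+c^2\alpha_k^2)\,\Delta_k .
$$

Put $\tau=2/(K+1)$, $a=2\tau/(2-\theta_1^2)$ and $c^2=a\tau$. The multiplier becomes

$$
\frac{2(1-\tau\alpha_k)^2-\theta_1^2}{2-\theta_1^2}.
$$

Its modulus is at most $\theta_2$, since $|1-\tau\alpha|\le\theta_1$ on $[1,K]$.

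On our family, $\alpha_ka$, $\alpha_kc$ and $\alpha_k\|s_k\|/\|r_k\|$ are at most 4. The new errors from all operations are therefore $O(n\epsilon)\|r_k\|^2$. On systems within $O(\epsilon)$ of the family we obtain

$$
|\Delta_{k+1}|\le O(n\epsilon)\,\|r_k\|^2\sum_{i=0}^{T}(\theta_2/\rho^2)^i+O(\epsilon^2).
$$

Thus $\theta_2/\rho^2$ is the optimal growth rate whenever it exceeds one.

#### 3.1.2. False convergence

Theorem 1 is a first-order statement. We now fix $\epsilon\in(0,1)$ and follow the gap until it equals the whole squared residual norm.

Suppose that every iteration $k\ge1$ is lean. Take $K=3$ and $\rho\le10^{-3}$, so that $h=1/(6m)$. Let $N$ be the least positive integer with

$$
(7\rho^2)^N\le3h^2\epsilon .
$$

Carry out the construction above with $n=N+1$. Write $L=L_{N-1}$ and $X_{ij}=L(\pi_i\pi_j)$ for $0\le i,j\le N$. Since $|X_{11}|\ge h^2/\rho^2$, (3.2) gives

$$
|X_{NN}|\ge7h^2(7\rho^2)^{-N}\ge2/\epsilon. \tag{3.3}
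$$

Appendix A shows that this entry dominates the matrix:

$$
Y:=X/X_{NN}-e_Ne_N^{\mathsf T}\quad\text{satisfies}\quad\|Y\|\le31\rho\le0.031. \tag{3.4}
$$

Let $J_0$ be obtained from $J$ by setting $\beta_N=0$, and put $\varphi_0(q)=e_0^{\mathsf T}q(J_0)e_0$. The requests through iteration $N-1$ are the same for $J_0$ as for $J$. On $(J_0,e_0)$, however, CG terminates at step $N$, and the matrix $[\varphi_0(\pi_i\pi_j)]$ is $I-e_Ne_N^{\mathsf T}$.

Define $\psi=\varphi_0+L/X_{NN}$ on $\Pi_{2N}$, and extend it by $\psi(\lambda\pi_N^2)=J_{NN}$. Then $G=I+Y$. The symmetric matrix $H-J$ has the same first $N$ columns as $YJ$, and its last diagonal entry is zero. Hence

$$
\|H-J\|\le\sqrt2\,\|Y\|\|J\|\le0.044 .
$$

The spectra of $G$ and $H$ lie in $[0.969,1.031]$ and $[0.288,1.047]$. The system in (2.2) therefore exists, with $\|A\|\le1.081$ and $\kappa(A)<4$.

Run the variant on $(A,b)$, and answer each request $uv$ with $\varphi_0(uv)$. Only iteration 0 has errors, and they are admissible by (2.2), (3.1) and (3.3). The variant repeats its exact run on $(J_0,e_0)$, so it outputs $\nu_N'=0$. Its iterate $x_N$ has degree at most $N-1$, so $b-Ax_N=R_N(A)b$, and

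$$
\|b-Ax_N\|/\|b\|=\rho^N\sqrt{G_{NN}/G_{00}}\ge0.96\,\rho^N.
$$

Define $\omega$ by $(7\rho^2)^\omega=\rho$. The minimality of $N$ gives $\rho^{N-1}>(3h^2\epsilon)^\omega$.

It remains to check that exact CG has no sudden drop on $(A,b)$. Let $D_j$ be the distance from $A^jb$ to the span of $b,\dots,A^{j-1}b$. The ratio of consecutive CG residual norms is the step length times $D_{j+1}/D_j$. For $(J,e_0)$ the latter quotient is $\rho/\alpha_j\ge\rho/3$. By (2.2) it is at least $0.96\rho/3$ for $(A,b)$, when $j<N$. Every CG step length is at least $1/\|A\|$, so the ratio is at least $\rho/4$.

**Theorem 2.** *Let $0<\epsilon<1$ and $0<\rho\le10^{-3}$. Suppose that a norm-predicting variant uses at most $m$ inner products in iteration 0 and at most two in each later iteration. There are an $N=O(1+\log(m/\epsilon))$, a system of order $N+1$ with $\kappa(A)<4$, and admissible errors such that $\nu'_N=0$ and*

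$$
\frac{\|b-Ax_N\|}{\|b\|}\ge\frac\rho2\left(\frac{\epsilon}{12m^2}\right)^{\omega},\qquad
\omega=\left(2-\frac{\log7}{\log(1/\rho)}\right)^{-1}.
$$

*Exact CG on this system has $\|r_{j+1}\|\ge(\rho/4)\|r_j\|$ for all $j<N$.*

The exponent is below $0.59$ for $\rho=10^{-3}$ and tends to $1/2$ as $\rho\to0$. For fixed $\rho$ and small $\epsilon$, the residual ratios are far above the level, about $\sqrt{n\epsilon}$, at which (1.3) stops guaranteeing a positive prediction. The variant may depend on $\epsilon$. A solver could recover by checking the true residual and restarting, but that check is a recomputation.

#### 3.1.3. Maximum attainable accuracy

For variants that keep the vectors (1.1), no special system is needed. Fix any system on which exact CG terminates after $d$ steps. In this subsection, unprimed quantities refer to exact CG. Put

$$
\eta_j=\Big(\sum_{i\le j}\nu_i^{-1}\Big)^{-1},\qquad
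\Phi(\chi)=\sum_{j<d}\alpha_j\nu_j\min\{1,\chi^2/\eta_j^2\}.
$$

The number $\eta_j$ is the squared MINRES residual norm at step $j$. The polynomial $P_j$ of $p_j$ satisfies $P_j(0)=1+\beta_jP_{j-1}(0)$, so $P_j(0)=\nu_j/\eta_j$.

First consider PR-CG with the predicted value used in place of $\nu_k$ everywhere. Let its only error be $\nu_0'=\nu_0+\chi$, and introduce the form

$$
[u,v]=\langle u(A)b,v(A)b\rangle+\chi\,u(0)v(0).
$$

Multiplication by $\lambda$ is symmetric for this form, and $\nu_0'=[1,1]$. Every other inner product has an argument whose polynomial vanishes at zero, so it also agrees with the form. The algorithm is therefore exact CG for $[\cdot,\cdot]$. As long as no division by zero occurs, the usual induction shows that its $k$th residual polynomial is orthogonal to $\Pi_{k-1}$ in this form.

Its iterate $x_k'$, for $k\le d$, thus satisfies $\langle b-Ax_k',p_j\rangle=-\chi P_j(0)$ for $j<k$. Expanding in the $A$-orthogonal vectors $p_j$ and using $\langle b,p_j\rangle=\nu_j$, we find

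$$
x_k'=\sum_{j<k}\Big(1+\frac{\chi}{\eta_j}\Big)\alpha_jp_j .
$$

Since $A^{-1}b=\sum_{j<d}\alpha_jp_j$ and $\|\alpha_jp_j\|_A^2=\alpha_j\nu_j$,

$$
\|A^{-1}b-x_k'\|_A^2=\sum_{j<k}\frac{\chi^2}{\eta_j^2}\,\alpha_j\nu_j+\sum_{k\le j<d}\alpha_j\nu_j. \tag{3.5}
$$

The $\eta_j$ decrease, so the minimum of (3.5) is $\Phi(\chi)$. It occurs at the number $k_*$ of indices with $\eta_j>|\chi|$. The algorithm reaches this step. Indeed, on $\Pi_{k_*-1}$ the form $[\lambda u,v]$ is positive definite, and so is $[u,v]$, whose Gram matrix in the basis $R_j$ is $\operatorname{diag}(\nu_j)+\chi\mathbf 1\mathbf 1^{\mathsf T}$.

Now allow arbitrary scalar formulas. Consider a norm-predicting variant that is lean for $k\ge1$ and, at reduction $k$, holds only the vectors $x_j,r_j,p_j,s_j$ of (1.1) with $j\le k$. By Lemma 1, both requests have degree above $2k$, so both have $s_k$ as an argument. In iteration 0, the only nontrivial request without $s_0$ is $\langle b,b\rangle$.

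Set $\chi=\epsilon\nu_0$, and answer all requests as if the system were

$$
\operatorname{diag}(A,\lambda_0),\qquad (b,\sqrt\chi),\qquad \lambda_0>0.
$$

The variant must use the CG polynomials of this enlarged system. As $\lambda_0\to0$, those needed for $x_1,\dots,x_d$ converge to the CG polynomials of $[\cdot,\cdot]$, since the limiting denominators are positive.

The error in $\langle b,b\rangle$ is $\epsilon\nu_0$, and all other errors are $O(\lambda_0)$. There are finitely many possible arguments. Apart from $x_0=0$, their limits are nonzero, because each has the form $u(A)b$ or $Au(A)b$ with $0\ne u\in\Pi_{d-1}$. The errors are therefore admissible for small $\lambda_0$, and the iterates tend to $x_k'$.

**Theorem 3.** *Fix any system on which exact CG terminates after $d$ steps.*

*(a) If PR-CG is run without recomputation and its only error is $\nu_0'=\nu_0+\chi$, then its smallest squared $A$-norm error over the steps $k\le d$ is exactly $\Phi(\chi)$.*

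*(b) Let a norm-predicting variant hold only the vectors (1.1), as above, and use at most two inner products in each iteration $k\ge1$. For every $\zeta>0$, there are admissible errors under which its squared $A$-norm error is at least $\Phi(\epsilon\nu_0)-\zeta$ at all steps $k\le d$.*

The quantity $\Phi(\epsilon\nu_0)$ is at least the squared error of exact CG at the first step where the relative MINRES residual is at most $\sqrt\epsilon$. This turns the estimate suggested in [3] into a lower bound.

In [3, 9] the loss of accuracy is attributed to $\nu_k'$ becoming negative. However, $\Phi$ is even, and for $\chi>0$ every $\nu_k'$ is at least $\chi$. The same accuracy is thus lost in runs where all predictions stay positive.

### 3.2. Recomputing the preconditioned residual

We now let a variant apply $M^{-1}$ to any of its vectors. In exact arithmetic it must reproduce preconditioned CG for every positive definite $M$, including $\nu'_{k+1}=\langle r_{k+1},M^{-1}r_{k+1}\rangle$.

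For $M=I$, we require that it be norm-predicting and that its preconditioner inputs in iteration $k$ have degree at most $k+1$. We call this a *preconditioned norm-predicting variant*. PR-CG and M-CG are examples, each with one application in every iteration $k\ge1$.

An application to $v$ may return any vector within $\delta\|M^{-1}v\|$ of $M^{-1}v$. All other operations are exact, and inner products are unlimited. In this subsection, $m$ bounds the number of applications per iteration, and an iteration $k\ge1$ is *lean* if it has at most one.

Consider the exact run on $(J,e_0)$ with $M=I$. A lean iteration $k$ must have an input of degree $k+1$. Otherwise all inputs so far would lie in $\operatorname{span}(e_0,\dots,e_k)$, and the run would be identical for $M^{-1}=I+e_{k+1}e_{k+1}^{\mathsf T}$. But this change doubles the correct value of $\nu_{k+1}$.

We choose $\alpha_k$ and a functional $E_k$ on $\Pi_{k+1}$ as follows.

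- If iteration $k$ is not lean, apply (2.4) to its inputs and set $E_k(u)=h\rho^k\ell(u)$. Then $|E_k(R_{k+1})|\ge h\rho^k$.
- If it is lean, extend $E_{k-1}$ to vanish on the new input. By (2.1) and (2.3), we can choose $\alpha_k$ with $|E_k(R_{k+1})|\ge\theta_1|E_{k-1}(R_k)|$.

In both cases, every input so far satisfies $|E_k(u)|\le\|u(J)e_0\|$.

Suppose that $\rho<\theta_1$ and that exactly $T$ consecutive lean iterations end at $k$. Put $y=\sum_{j\le k+1}E_k(\pi_j)e_j$, so that $\langle y,u(J)e_0\rangle=E_k(u)$ on $\Pi_{k+1}$. The first nonzero coordinate of $y$ has index $k-T+1$ and modulus at least $h/\rho$. Each of the next $T$ is larger by a factor of at least $\theta_1/\rho$. Hence

$$
\|y\|\ge\frac h\rho\Big(\frac{\theta_1}{\rho}\Big)^T,\qquad y_{k+1}^2\ge\Big(1-\frac{\rho^2}{\theta_1^2}\Big)\|y\|^2 .
$$

Take the true preconditioner to be

$$
M^{-1}=I+\min\{1,\delta\|y\|\}\,\frac{yy^{\mathsf T}}{\|y\|^2},
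$$

and let every application return its input $v=u(J)e_0$ unchanged. This is allowed, because

$$
\|M^{-1}v-v\|\le\delta|E_k(u)|\le\delta\|v\|\le\delta\|M^{-1}v\|.
$$

The run coincides with the exact run for $M=I$. Thus $r_{k+1}=\rho^{k+1}e_{k+1}$ and $\nu'_{k+1}=\rho^{2k+2}$, and evaluating $\langle r_{k+1},M^{-1}r_{k+1}\rangle$ gives our last bound.

**Theorem 4.** *Fix a preconditioned norm-predicting variant with at most $m$ applications per iteration, and let $K>1$, $0<\rho<\theta_1$ and $n\ge2$. There is a $J\in\mathcal F_n(K,\rho)$ with the following property. For $k\le n-2$, let $T$ be the number of consecutive lean iterations ending at $k$ in the exact run on $(J,e_0)$ with $M=I$. For every $\delta>0$, there are an $M$ with $\kappa(M)\le2$ and application errors of relative size at most $\delta$ such that, on $(J,e_0)$,*

$$
\frac{\langle r_{k+1},M^{-1}r_{k+1}\rangle-\nu'_{k+1}}{\nu'_{k+1}}
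\ge\Big(1-\frac{\rho^2}{\theta_1^2}\Big)\min\Big\{1,\ \frac{\delta h}{\rho}\Big(\frac{\theta_1}{\rho}\Big)^{T}\Big\}.
$$

For PR-CG and M-CG we have $T=k$. Their relative gap grows exponentially up to order one, although they recompute an inner product for $\nu_k$ in every iteration.

This rate is also attained. Following the shifted application of Sanan, Schnepp and May [12], compute

$$
\tilde s_k=M^{-1}(s_k-\tau r_k)+\tau\tilde r_k,\qquad \tilde r_{k+1}=\tilde r_k-\alpha_k\tilde s_k .
$$

Obtain $\nu'_{k+1}$ by expanding $\langle\tilde r_k-\alpha_k\tilde s_k,\,r_k-\alpha_ks_k\rangle$ into four inner products. With $g_k=M^{-1}r_k-\tilde r_k$, the gap is $\langle g_{k+1},r_{k+1}\rangle$, and

$$
\|g_{k+1}\|\le|1-\tau\alpha_k|\,\|g_k\|+\delta|\alpha_k|\,\|M^{-1}(s_k-\tau r_k)\|.
$$

On our family, with $\tau=2/(K+1)$ and $M=I+O(\delta)$, the right side is at most $\theta_1\|g_k\|+O(\delta)\|r_k\|$ to first order. This matches the rate in Theorem 4. If a second application recomputes $\tilde r_k$ from $r_k$ before these formulas are used, then $\|g_k\|\le\delta\|M^{-1}r_k\|$, and the bound is local on every system.

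The pipelined variants of [3] apply the preconditioner one degree ahead, so Theorem 4 does not cover them. Their second application does not act on $r_k$, and a direct example limits all four algorithms. Take $A=\operatorname{diag}(A_1,A_1)$, $M=I$ and $b=(b_1,0)$, with the single error $\tilde r_0=(b_1,\delta b_1)$. Every iterate lies in the Krylov space of $\tilde r_0$ and has the form $(w,\delta w)$. Its squared residual norm is

$$
\|b_1-A_1w\|^2+\delta^2\|A_1w\|^2\ge\frac{\delta^2}{1+\delta^2}\|b\|^2 .
$$

Such stagnation was observed for a related recurrence in [12]. By contrast, standard CG can reach working accuracy with a low-precision preconditioner under the conditions given in [1].

## 4. Future work

Theorem 2 needs a small constant $\rho$ to control the off-diagonal entries of $X$. We do not know whether every norm-predicting variant with two inner products can be driven to false convergence when $\rho$ is close to one. It would also be useful to have versions of our bounds for random rounding errors. Finally, we have analyzed only the gaps of the matching variants. Their convergence in finite precision and their practical performance remain to be studied.

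## 5. Conclusion

Within the standard error model, no norm-predicting formula can replace recomputation. The local bound of Chen and Carson can be had with three inner products per iteration, and in the worst case it requires three in every iteration. With an inexact preconditioner, variants in the class of PR-CG need further preconditioner applications, and two per iteration are enough. Shifts can slow the growth of the gap, but only to the rates in Table 1.

## Appendix A. Bound on the off-diagonal entries

We prove (3.4). Let $\xi_k=|X_{kk}|$, and let $o_k$ be the norm of $(X_{k0},\dots,X_{k,k-1})$. Since $L$ vanishes on $\Pi_1$, we have $\xi_0=o_0=o_1=0$. By (3.2), $\xi_k\le7\rho^2\xi_{k+1}$. We show by induction that

$$
o_k\le30\rho\,\xi_k . \tag{A.1}
$$

Assume this through index $k$, where $1\le k<N$. The choice of $\alpha_k$ gives $Q:=\max_{[1,3]}|q_k|=\rho^{2k+2}\xi_{k+1}$. Every quadratic satisfies

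$$
q(0)=3q(1)-3q(2)+q(3),\qquad 2q'(0)=-5q(1)+8q(2)-3q(3).
$$

Therefore $|L(R_kR_{k+1})|=|q_k(0)+\alpha_kq_k'(0)/2|\le19Q$, which means $|X_{k+1,k}|\le19\rho\,\xi_{k+1}$.

For $j\le k-1$, expanding $L(\lambda\pi_j\pi_k)$ in two ways gives

$$
J_{k+1,k}X_{k+1,j}=\sum_{i\le k}J_{ij}X_{ki}-J_{kk}X_{kj}-J_{k-1,k}X_{k-1,j}.
$$

As a vector indexed by $j$, the right side has norm at most

$$
\|J\|(\xi_k+2o_k)+\rho(\xi_{k-1}+o_{k-1})\le1.1\,\xi_k .
$$

Since $|J_{k+1,k}|\ge\rho/3$, the vector $(X_{k+1,j})_{j\le k-1}$ has norm at most $3.3\,\xi_k/\rho\le23.1\rho\,\xi_{k+1}$. As $23.1^2+19^2<30^2$, (A.1) follows.

Splitting $X$ into its diagonal entries and its symmetric borders, we obtain

$$
\|Y\|\le\frac{o_N+\sum_{j<N}(\xi_j+o_j)}{\xi_N}\le30\rho+1.03\,\frac{7\rho^2}{1-7\rho^2}\le31\rho .
$$
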